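# On the Sample Complexity of the Wasserstein Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le et al. measure the label shift between two domains by the Wasserstein distance between the laws of their labeling functions, and estimate it by plugging in fitted classifiers. We determine how far any estimator can improve on this. With $M$ classes and labeling functions that are constant on $k$ cells, the plug-in reaches accuracy $\varepsilon$ from $O(kM/\varepsilon^2)$ labeled examples. We prove that every estimator needs $\Omega(kM/(\varepsilon^2G))$ examples, even if the target domain is known, where
$$G=\frac{\log(ek)}{M}+\log\Big(e+\frac{M}{\log(ek)}\Big).$$
We match this bound for all $k$ and $M$ at every fixed small accuracy, and uniformly in the accuracy when $M\ge\log(ek)$. The possible saving is therefore not monotone in $M$: it is logarithmic for few classes, disappears at $M\asymp\log k$, and then grows again. We also obtain the exact minimax rate for Hölder labeling functions with many classes.

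## 1 Introduction

In domain adaptation (DA), a classifier is transferred from a source domain to a target domain, often by aligning their features. Alignment can be harmful when the two domains assign labels differently [2]. It is thus useful to know how large that difference is.

Le et al. [1] quantify it by a label shift $LS(S,T)$, the least label mismatch over all maps that transport the target data to the source data. They show that $LS(S,T)$ enters upper bounds on the target loss, and that it bounds from below the joint loss of any domain-invariant representation. For well-separated classes, they reduce it to the two label marginals. For probabilistic labels, their experiments fit a classifier on each domain and transport one set of predictions to the other.

How much better can this number be estimated? For many functionals of large discrete distributions, the best estimator needs fewer examples than the plug-in by a factor of the logarithm of the alphabet size [3, 4, 5]. The label shift behaves differently.

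**Contribution.** We consider $M$ classes and features with $k$ possible values, such as a fixed quantized representation.

**1.** We prove a lower bound on the number of labeled examples needed to estimate $LS(S,T)$, for all $k$, $M$ and small $\varepsilon$. At $M\asymp\log k$, it shows that the plug-in is optimal up to a universal constant, even with no data shift and a known target.

**2.** We construct estimators that attain the bound, except for a factor $\log(1/\varepsilon)$ when there are few classes and $\varepsilon$ is very small. As a consequence, we find the minimax rate for Hölder labeling functions with between $\log n$ and $\sqrt n$ classes, including its logarithmic factor.

**Related works.** The closest results concern the $\ell_1$ distance between two distributions [3, 4]. They settle the case $k=1$ at order $M/(\varepsilon^2\log M)$ for moderate $\varepsilon$. For $M=2$ and a constant target, the label shift is again an $\ell_1$ distance, of cost $k/(\varepsilon^2\log k)$. We know of no earlier result giving the joint dependence on $k$ and $M$.

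Recovering a multiset of probabilities in Wasserstein distance is studied in [5, 7, 8, 9], in one dimension or with dimension-dependent constants. In [10], the logarithmic gain for counting unseen species is shown not to depend on the number of populations, in contrast with our result. Estimation of Wasserstein distances is treated in [11, 12] for direct samples, and in [13] for topic models.

Our proofs borrow several ideas. Testing between two priors and removing bias by approximation go back to [6], and local moment matching [5] applies the latter to all Lipschitz functions at once. Oscillating perturbations and band-limited kernels come from deconvolution [14, 15]. Khot and Naor [16] used cosets of codes as hard examples for embedding transportation metrics. We use a code to amplify statistical indistinguishability, and let the known target domain decode it.

## 2 Estimating the Wasserstein Label Shift

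### 2.1 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, and $|v|$ for the $\ell_1$ norm of a vector or matrix. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. Let $\mathcal Y_\Delta$ be the probability simplex in $\mathbb R^M$, and let $\mathcal W$ be the 1-Wasserstein distance on $(\mathbb R^M,|\cdot|)$.

A domain $a\in\{S,T\}$ consists of an atomless data distribution $\mathbb P^a$ and a labeling function $f^a$ with values in $\mathcal Y_\Delta$. A labeled example is a point $\mathbf x\sim\mathbb P^a$ with a label drawn from $f^a(\mathbf x)$. We use the $\ell_1$ ground metric, as in the estimation experiments of [1]. By [1, Proposition 2(ii)],
$$LS(S,T)=\mathcal W(\mathbb P_{f^S},\mathbb P_{f^T}),\qquad \mathbb P_{f^a}=f^a\#\mathbb P^a .$$

In a *$k$-cell domain*, the labeling function is constant on each cell of a known partition into $k$ cells. Such a domain is described by the $k\times M$ matrix $P$ of joint probabilities of cell and label. Its row $P_x$ gives the weight $w_x=|P_x|$ and the label vector $f_x=P_x/w_x$, so $\mathbb P_f=\sum_x w_x\delta_{f_x}$. In lower bounds the data are uniform within each cell, so an example reveals only its cell and label.

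**Definition 1.** The sample complexity $n^*(k,M,\varepsilon)$ is the least $n$ for which some estimator, given $n$ independent labeled examples from each domain, is within $\varepsilon$ of $LS(S,T)$ with probability at least $2/3$ for all pairs of $k$-cell domains with $M$ classes.

Throughout, $k\ge1$, $M\ge2$, and
$$\Lambda=\log(ek),\qquad G=G(k,M)=\frac{\Lambda}{M}+\log\Big(e+\frac M\Lambda\Big).$$

### 2.2 Background on plug-in estimation

On a $k$-cell domain, minimizing the cross-entropy returns the empirical label frequencies of each cell. The procedure of [1], without its entropic regularization, thus evaluates $LS$ at the two empirical matrices. The following bound is a consequence of a known Lipschitz estimate (cf. [17, Lemma 3.5]).

**Proposition 2.** *The plug-in estimator has expected absolute error at most $6\sqrt{kM/n}$. Hence $n^*(k,M,\varepsilon)\le CkM/\varepsilon^2$ for $\varepsilon\le1$.*

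### 2.3 Limits of label shift estimation

Our main result says that this bound can be improved by at most the factor $G$.

**Theorem 3.** *There are universal constants $c,\varepsilon_0>0$ with the following properties.*

*(i) For all $k$, $M$ and $0<\varepsilon\le\varepsilon_0$,*
$$n^*(k,M,\varepsilon)\ \ge\ c\,\frac{kM}{\varepsilon^2G}.$$
*This holds even if the target domain is known exactly.*

*(ii) If $\varepsilon\le\varepsilon_0/G$, it holds even if, in addition, $\mathbb P^S=\mathbb P^T$ is known and gives mass $1/k$ to every cell.*

The factor $G$ can be attained.

**Theorem 4.** *Let $0<\varepsilon\le1/2$. If $M\ge\Lambda$ or $\varepsilon\ge k^{-1/(10M)}$, then*
$$n^*(k,M,\varepsilon)\ \le\ C\,\frac{kM}{\varepsilon^2G}.$$
*In the remaining case, the bound holds with an extra factor $\log(1/\varepsilon)$.*

For each fixed $\varepsilon\le\varepsilon_0$, the two theorems give $n^*\asymp kM/G$ uniformly over all $k$ and $M$:

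| Number of classes | Order of $n^*$ | Saving over Proposition 2 |
|---|---|---|
| $M\ll\Lambda$ | $kM^2/\Lambda$ | $\Lambda/M$ |
| $M\asymp\Lambda$ | $kM$ | constant |
| $M\gg\Lambda$ | $kM/\log(M/\Lambda)$ | $\log(M/\Lambda)$ |

In the middle row $G$ is bounded, so Theorem 3(ii) applies at constant accuracy. Unlimited unlabeled data then do not help, and estimating this single number is as hard as learning the whole source matrix in $\ell_1$.

**Origin of the two terms:** In our construction, each source cell carries $r\asymp\min\{M,\Lambda\}$ hidden signs, each repeated over about $M/r$ classes. The signs form a word of a code or of one of its cosets. No information distinguishes these cases until a constant fraction of the signs of one cell is read. It is therefore enough to hide each sign up to advantage $k^{-C/r}$, and each of its copies up to advantage $k^{-C/r}r/M$. Reducing the advantage to $e^{-D}$ costs a factor $D$ in sample size, which gives $D\asymp G$. The target needs one cell per codeword, which is why $r$ stops growing at $\Lambda$.

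**Smooth labeling functions:** The same phenomenon occurs for continuous features. Fix $q\ge1$ and $\alpha\in(0,1]$, and consider domains on $[0,1]^q$ with
$$|f^a(\mathbf x)-f^a(\mathbf x')|\le\|\mathbf x-\mathbf x'\|_\infty^\alpha .$$
Let $\varepsilon^*(n,M)$ be the infimum of the accuracies achievable with probability $2/3$ over this class from $n$ labeled examples per domain.

**Theorem 5.** *For $n\ge n_0(\alpha,q)$ and $\log n\le M\le\sqrt n$,*
$$\varepsilon^*(n,M)\asymp\left(\frac{M}{n\log(e+M/\log n)}\right)^{\alpha/(2\alpha+q)},$$
*with constants depending only on $\alpha$ and $q$. The lower bound holds with uniform data distributions and a known target.*

## 3 Label Shift Estimation via Debiased Transport

### 3.1 A debiasing kernel

The square root of a Poisson count has noise of constant size. We replace each count by a signed measure whose expectation is a *probability* measure with noise of size $1/\sigma$. Let $\rho$ be the probability density proportional to $(\sin(z/6)/z)^6$.

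**Proposition 6.** *Let $\sigma\ge1$. There are real functions $K_0,K_1,\dots$ on $\mathbb R$, each of integral one, and a number $1\le B\le Ce^{\sigma^2}$ such that:*

*(i) if $N\sim\mathrm{Poi}(\theta)$, then $\mathbb EK_N$ is the density of $\pm(\sqrt\theta+Z/\sigma)$, where $Z\sim\rho$ and the sign is independent and uniform;*

*(ii) $\int|K_j|\le B$ and $\int|t^2-j|\,|K_j(t)|\,dt\le B\sqrt{j+1}$;*

*(iii) $\int(1+t^2)^3K_j(t)^2\,dt\le B^2(j+1)^3$.*

### 3.2 The estimators

Let $\delta$ be a small constant multiple of $\varepsilon$, and put $n=kM/(\delta^2\sigma^2)$. From each domain we draw $\mathrm{Poi}(n)$ examples. This gives independent counts $N^a_{xy}\sim\mathrm{Poi}(\theta^a_{xy})$, where $\theta^a=nP^a$.

**Many classes:** We debias the cost matrix. Take $\sigma^2=\frac16\log(M/\Lambda)$. Let $\hat w^a$ be the empirical cell weights of $\lceil n\rceil$ further examples, and discard cells of empirical weight zero. With $b_x=1/(n\hat w^S_x)$ and $b'_{x'}=1/(n\hat w^T_{x'})$, set
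$$\hat c_{xx'}=\sum_{y=1}^M\iint\big|b_xt^2-b'_{x'}t'^2\big|\,K_{N^S_{xy}}(t)\,K_{N^T_{x'y}}(t')\,dt\,dt'. \tag{1}$$
The estimate is the optimal cost of transporting $\hat w^S$ to $\hat w^T$ with cost matrix $\hat c$.

**Few classes:** We debias the dual problem. Take $\sigma^2=(\log k)/(20M)$. Let $\mathcal U$ be the set of 1-Lipschitz functions $u:\mathcal Y_\Delta\to[-1,1]$. Extend each to $\mathbb R_+^M$ by $\bar u(\theta)=|\theta|\,u(\theta/|\theta|)$ and $\bar u(0)=0$. Call a cell *light* if it receives at most $M/\delta^2$ examples in an independent $\mathrm{Poi}(n)$ batch, and *heavy* otherwise. Set
$$\hat I^a(u)=\frac1n\sum_{x\text{ light}}\int\bar u(t_1^2,\dots,t_M^2)\prod_yK_{N^a_{xy}}(t_y)\,dt+\frac1n\sum_{x\text{ heavy}}\bar u(N^a_x). \tag{2}$$
The estimate is $\sup_{u\in\mathcal U}(\hat I^S(u)-\hat I^T(u))$.

## 4 Conclusion

At every fixed small accuracy, the plug-in bound for the Wasserstein label shift can be improved by a factor of order $G(k,M)$ and no more. When $M\asymp\log k$, only its constant can be improved. Our bounds leave a gap of $\log(1/\varepsilon)$ when $M<\Lambda$ and $\varepsilon<k^{-1/(10M)}$. We also have not treated the costs $\|\cdot\|_p^p$ with $p>1$ that appear in [1].

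---

# Supplement to "On the Sample Complexity of the Wasserstein Label Shift"

- Appendix A records standard facts.
- Appendix B proves Theorem 3, Proposition 6 and Theorem 4.
- Appendix C proves Proposition 2 and Theorem 5.

## A Notations and definitions

**Optimal transport.** The simplex has diameter 2. Kantorovich duality therefore gives $\mathcal W(\mu,\nu)=\sup_{u\in\mathcal U}\int u\,d(\mu-\nu)$ for probability measures on $\mathcal Y_\Delta$. In particular, for probability vectors $w,w'$,
$$\mathcal W\Big(\sum_xw_x\delta_{f_x},\sum_xw'_x\delta_{f_x}\Big)\le|w-w'|. \tag{3}$$

**Fourier transforms.** We write $\hat F(\omega)=\int F(t)e^{i\omega t}dt$, and $F^\vee$ for the inverse transform. Cauchy–Schwarz and Plancherel give
$$\|F^\vee\|_{L^1}\le\|F\|_{H^1}:=\big(\|F\|_{L^2}^2+\|F'\|_{L^2}^2\big)^{1/2}. \tag{4}$$

The density $\rho$ is even and entire, and has finite variance. Its transform is a positive multiple of the density of a sum of six independent uniform variables on $[-1/6,1/6]$. Hence $\hat\rho$ is even, nonnegative, $C^4$, and supported on $[-1,1]$. For real $t$ and $s$,
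$$|\rho(t+is)|\le Ce^{|s|}(1+|t|)^{-6}. \tag{5}$$

**Concentration.** Let $\|Y\|_{\psi_2}=\inf\{v>0:\mathbb Ee^{Y^2/v^2}\le2\}$. For independent $Y_y$, the general Hoeffding inequality [18, Theorem 2.6.2 and Lemma 2.6.8] states that, with probability at least $1-2e^{-t}$,
$$\Big|\sum_y(Y_y-\mathbb EY_y)\Big|\le C\Big(t\sum_y\|Y_y\|_{\psi_2}^2\Big)^{1/2}. \tag{6}$$

## B Proofs of the key results

### B.1 Useful lemmas

**Lemma 7** (cf. [17]). *For $u\in\mathcal U$, the extension $\bar u$ is 3-Lipschitz on $\mathbb R_+^M$.*

*Proof.* For nonzero $\theta,\theta'$,
$$|\bar u(\theta)-\bar u(\theta')|\le\big||\theta|-|\theta'|\big|+\Big|\frac{|\theta'|}{|\theta|}\theta-\theta'\Big|\le2\big||\theta|-|\theta'|\big|+|\theta-\theta'|.$$
If one vector is zero, use $|u|\le1$. ∎

For $s=\pm1$, let $\rho_s(z)=\rho(z)(1+s\sin2z)$. These are probability densities. If $U\sim\rho_{+}$, then $sU\sim\rho_s$. Let $\psi(z)=\max\{-1,\min\{z,1\}\}$, so that
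$$|z-s|=\max\{|z|,1\}-s\psi(z),\qquad s=\pm1. \tag{7}$$
The next two lemmas show that the sign $s$ is visible to the transport cost but almost invisible in the data.

**Lemma 8.** *For $U\sim\rho_+$, the constant $\gamma=\mathbb E\psi(U)$ is positive.*

*Proof.* By Fourier inversion, $\rho(z)\sin2z=-H'(z)$, where
$$H(z)=\frac1{2\pi}\int_{-1}^1\hat\rho(\omega)\frac{\cos((2+\omega)z)}{2+\omega}\,d\omega .$$
The function $H$ vanishes at infinity, and $\int\psi\rho=0$. Integration by parts gives
$$\gamma=\int_{-1}^1H=\frac1\pi\int_{-1}^1\hat\rho(\omega)\frac{\sin(2+\omega)}{(2+\omega)^2}\,d\omega .$$
This is positive because $[1,3]\subset(0,\pi)$. ∎

Given $\eta\in(0,1/2]$ and $D\ge1$, put $\lambda=1/(64\eta^2D)$ and $\kappa=\max\{\eta,1/D\}$. We use one of two pairs of intensities:
$$\text{(a)}\quad\theta_\pm(z)=\lambda(1\pm\eta z)^2,\qquad\qquad\text{(b)}\quad\theta_\pm(z)=\lambda\big(1\pm2\eta D\sin(z/D)\big).$$
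For (b) we require $\eta D\le1/8$. For real $z$, both pairs are nonnegative and satisfy
$$\theta_+(z)+\theta_-(z)\ge2\lambda,\qquad\big|\theta_\pm(z)/\lambda-(1\pm2\eta z)\big|\le\eta\kappa z^2. \tag{8}$$
In (b), the first inequality is an equality.

**Lemma 9.** *Draw $Z\sim\rho_s$, and then two independent Poisson counts with means $\theta_+(Z)$ and $\theta_-(Z)$. The laws $Q_s$ of this pair of counts satisfy $\mathrm{TV}(Q_+,Q_-)\le Ce^{-D/2}$.*

*Proof.* For $j=(j_+,j_-)\in\mathbb N_0^2$, the function $\Phi_j(z)=\prod_\pm e^{-\theta_\pm(z)}\theta_\pm(z)^{j_\pm}/j_\pm!$ is entire, and
$$\sum_j|\Phi_j(z)|=\exp\sum_\pm\big(|\theta_\pm(z)|-\operatorname{Re}\theta_\pm(z)\big).$$
Let $0\le\operatorname{Im}z\le D$. In case (a),
$$|\theta_\pm|-\operatorname{Re}\theta_\pm=2\lambda\eta^2(\operatorname{Im}z)^2\le D/4 .$$
In case (b), $|\sin(z/D)|\le2$, so $|\theta_\pm-\lambda|\le4\lambda\eta D\le\lambda/2$. Hence
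$$|\theta_\pm|-\operatorname{Re}\theta_\pm=\frac{(\operatorname{Im}\theta_\pm)^2}{|\theta_\pm|+\operatorname{Re}\theta_\pm}\le16\lambda\eta^2D^2=D/4 .$$
In both cases $\sum_j|\Phi_j|\le e^{D/2}$ on the strip. By (5), we may move the contour to $\mathbb R+iD$, which gives
$$\mathrm{TV}(Q_+,Q_-)=\sum_j\Big|\operatorname{Im}\int_{\mathbb R}\Phi_j(z)\rho(z)e^{2iz}dz\Big|\le e^{D/2}\cdot Ce^{D}\cdot e^{-2D}.\qquad∎$$

The last lemma is the Gilbert–Varshamov construction. Let $H_2$ be the binary entropy in nats. Products of vectors are taken coordinatewise.

**Lemma 10.** *For $\beta\in(0,1/2)$ and $r\ge1$, there is a subgroup $\mathcal C\subseteq\{\pm1\}^r$ with $\#\mathcal C\le e^{rH_2(\beta)}$ such that, for $s$ uniform on $\mathcal C$,*
$$\mathbb E\prod_{l\in J}s_l=0\qquad\text{whenever }1\le\#J\le\beta r.$$
*If $\beta r<1$, we may take $\mathcal C$ trivial.*

*Proof.* Suppose $t=\lfloor\beta r\rfloor\ge1$. Put $V=\sum_{i<t}\binom{r-1}i$, and let $\ell$ be the least integer with $2^\ell>V$. Choose $a_1,\dots,a_r\in\mathbb F_2^\ell$ successively so that none is a sum of fewer than $t$ earlier ones, the empty sum included. Then no nonempty set of at most $t$ of them sums to zero.

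The group $\{((-1)^{\langle a,a_l\rangle})_{l\le r}:a\in\mathbb F_2^\ell\}$ therefore has the required moments. Its size is at most $2V\le\sum_{i\le t}\binom ri\le e^{rH_2(\beta)}$. ∎

### B.2 Proof of Theorem 3

We choose universal constants in this order: $\beta$ small, with $H_2(\beta)\le\gamma^2/8$; then $C_0$ and $C_1$ large; then $\varepsilon_0$ small. Set
$$r=\min\{\lfloor M/2\rfloor,\lfloor\Lambda\rfloor\},\quad m=\Big\lfloor\frac M{2r}\Big\rfloor,\quad d=rm,\quad D=C_0G,\quad\eta=\frac{10\varepsilon}\gamma .$$
Since $r\ge\min\{M,\Lambda\}/3$, we have
$$M/4\le d\le M/2,\qquad\Lambda\le3Gr,\qquad\log m\le2G. \tag{9}$$
We use intensities (a) for part (i) and (b) for part (ii). In part (ii), the assumption $\varepsilon G\le\varepsilon_0$ ensures $\eta D\le1/8$.

Suppose first that $kd\le C_1$. Take uniform weights, the constant target $(\frac12,\frac12)$, and a constant source equal to $(\frac12,\frac12)$ or $(\frac12+2\varepsilon,\frac12-2\varepsilon)$. The label shifts are $0$ and $4\varepsilon$, and distinguishing the two coins takes $c/\varepsilon^2$ tosses. This suffices because $kM/G\le4C_1$. From now on, $kd>C_1$.

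**Step 1: The target and the two priors.** We use $2d$ classes, indexed by $(j,\pm)$ with $j\in[d]$. For $z\in\mathbb R^d$, define
$$p(z)_{j,\pm}=\frac{1\pm2\eta z_j}{2d},\qquad\text{so that}\qquad|p(z)-p(z')|=\frac{2\eta}d|z-z'|. \tag{10}$$
For $s\in\{\pm1\}^r$, let $\bar s\in\{\pm1\}^d$ repeat each entry over a block of $m$ coordinates. Take $\mathcal C$ from Lemma 10. The target has uniform weights and label vectors $p(\bar s)$, $s\in\mathcal C$, distributed over the $k$ cells as evenly as possible.

Let $U\in\mathbb R^d$ have independent coordinates of density $\rho_+$. Put
$$a_0=\mathbb E\max\{|U_1|,1\},\qquad F(z)=\min_{s\in\mathcal C}|z-\bar s|/d .$$
By (7), $\mathbb E|U-\mathbf 1|/d=a_0-\gamma$.

Let $V_l$ be the sum of $\psi(U_j)/d$ over block $l$, so $|V_l|\le1/r$. Let $v$ be uniform on $\{\pm1\}^r$ and independent of $U$. Given $U$, each sum $\sum_ls_lv_lV_l$ is sub-Gaussian with variance proxy $1/r$. By (7) and the maximal inequality for such variables,
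$$\mathbb EF(\bar vU)=a_0-\mathbb E\max_{s\in\mathcal C}\sum_ls_lv_lV_l\ \ge\ a_0-\sqrt{\frac{2\log\#\mathcal C}r}\ \ge\ a_0-\frac\gamma2 .$$
Fix a deterministic $v$ for which $\mathbb EF(\bar vU)\ge a_0-\gamma/2$.

For each cell $x$, independently draw $s^x$ uniformly from $\mathcal C$ and a copy $U^x$ of $U$. Put
$$Z^x=\bar s^xU^x\ \text{ under prior }0,\qquad Z^x=\bar v\,\bar s^xU^x\ \text{ under prior }1 .$$
The source matrix is $\Theta/|\Theta|$, where $\Theta_{x,(j,\pm)}=\theta_\pm(Z^x_j)$. In case (b), all its cell weights equal $1/k$.

**Step 2: The label shifts are separated.** Let $\xi_x=\eta\kappa\|U^x\|_2^2/d$, and let $\bar\xi$ be the average of the $\xi_x$. By (8),
$$\Big|\frac{\Theta_x}{2d\lambda}-p(Z^x)\Big|\le\xi_x,\qquad1\le\frac{|\Theta_x|}{2d\lambda}\le1+\xi_x .$$
Hence $|f^S_x-p(Z^x)|\le2\xi_x$ and $\sum_x|w^S_x-1/k|\le2\bar\xi$. By (3), the measure $\mu=k^{-1}\sum_x\delta_{p(Z^x)}$ satisfies
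$$\mathcal W(\mathbb P_{f^S},\mu)\le4\bar\xi,\qquad\mathbb E\bar\xi\le C\eta\kappa. \tag{11}$$

Under prior 0, move each $p(Z^x)$ to $p(\bar s^x)$ and then correct the codeword frequencies. Let $\zeta$ be the $\ell_1$ distance between the frequencies of the $s^x$ and those of the target. Any two target vectors are within $4\eta$, so (10) gives
$$\frac{\mathcal W(\mu,\mathbb P_{f^T})}{2\eta}\le\frac1k\sum_x\frac{|U^x-\mathbf 1|}d+\zeta. \tag{12}$$
If $\mathcal C$ is trivial, then $\zeta=0$. Otherwise $\Lambda\ge r\ge1/\beta$, so $\#\mathcal C/k\le e^{1-\Lambda/2}\le e^{1-1/(2\beta)}$. In that case,
$$\mathbb E\zeta\le\sqrt{\#\mathcal C/k}+\#\mathcal C/k\le Ce^{-1/(4\beta)}.$$

Under prior 1, each atom must travel at least to the nearest target vector. Since $\mathcal C$ is a group, $F(Z^x)=F(\bar vU^x)$. Therefore
$$\frac{\mathcal W(\mu,\mathbb P_{f^T})}{2\eta}\ge\frac1k\sum_xF(\bar vU^x). \tag{13}$$

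The averages in (12) and (13) are $1/(kd)$-Lipschitz in each of the $kd$ independent variables $U^x_j$. By the Efron–Stein inequality, their variances are at most $C/(kd)$. Combining (11)–(13),
$$\frac{LS}{2\eta}\le a_0-\gamma+R\ \text{ under prior }0,\qquad\frac{LS}{2\eta}\ge a_0-\frac\gamma2-R\ \text{ under prior }1,$$
where $R\ge0$ and $\mathbb ER\le C(\kappa+(kd)^{-1/2}+e^{-1/(4\beta)})$.

With our choice of constants, Markov's inequality gives $R\le\gamma/8$ with probability at least $0.97$. On these events, the label shifts under the two priors lie in two fixed half-lines at distance $\eta\gamma/2=5\varepsilon$.

**Step 3: The data are indistinguishable.** Suppose that, given $\Theta$, we observe independent Poisson counts with mean matrix $\Theta$. Put
$$\bar Q=\tfrac12(Q_+^{\otimes m}+Q_-^{\otimes m}),\qquad\Delta=\tfrac12(Q_+^{\otimes m}-Q_-^{\otimes m}).$$
By Lemma 9 and (9), the $\ell_1$ norm of $\Delta$ is at most $Cme^{-D/2}\le\tau:=e^{-C_0G/4}$.

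Under prior 0, the counts of one cell have law $\mathbb E_{s\in\mathcal C}\bigotimes_{l=1}^r(\bar Q+s_l\Delta)$. Under prior 1, $s$ is replaced by $vs$. Expand both products according to the set $J$ of positions that carry $\Delta$. The terms with $J=\emptyset$ agree, and those with $1\le\#J\le\beta r$ vanish by Lemma 10. Every other term has norm at most $\tau^{\beta r}$.

The cells are independent. By (9), the total variation distance between the two laws of all counts is therefore at most
$$k\,2^r\tau^{\beta r}\le\exp\big(Gr(4-\beta C_0/4)\big)\le0.1. \tag{14}$$

**Step 4: Reduction to testing.** Let
$$n\le n_1:=kd\lambda,\qquad\text{where}\qquad n_1\ge\frac{kM}{256C_0\eta^2G}=c\,\frac{kM}{\varepsilon^2G}.$$
Since $G\le2kM$ and $\varepsilon_0$ is small, $n_1\ge200$. Given $\Theta$, the total count is Poisson with mean at least $2n_1$. By Chebyshev's inequality, it is at least $n$ with probability at least $0.99$. Given $\Theta$ and the total count, the observed examples in random order are independent draws from the source. Target examples can be simulated.

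Suppose an estimator based on $n$ examples were within $2\varepsilon$ of $LS$ with probability at least $0.65$ under each prior. By Step 2, thresholding it would identify the prior from the counts with probability at least $0.61$ in each case. This forces total variation at least $0.22$, contrary to (14). Thus
$$\text{for }n\le n_1,\text{ no estimator is }2\varepsilon\text{-accurate with probability }0.65\text{ under both priors.} \tag{15}$$
Both parts of the theorem follow. ∎

### B.3 Proof of Proposition 6

Let $(j)_l=j(j-1)\cdots(j-l+1)$, and consider the rescaled Hermite polynomials
$$g_j(\omega)=\sum_{l=0}^j\frac{(j)_l\,(-\omega^2)^l}{(2l)!}.$$
For $N\sim\mathrm{Poi}(\theta)$ we have $\mathbb E(N)_l=\theta^l$. By absolute convergence, $\mathbb Eg_N(\omega)=\cos(\omega\sqrt\theta)$. Comparing coefficients gives
$$g_j''+jg_j=\tfrac\omega2g_j'. \tag{16}$$

Let $A_0=1$, and let $A_j=(g_j-ig_j'/\sqrt j)e^{-i\sqrt j\omega}$ for $j\ge1$. Then
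$$g_j=\operatorname{Re}\big(A_je^{i\sqrt j\omega}\big),\qquad g_j'=-\sqrt j\operatorname{Im}\big(A_je^{i\sqrt j\omega}\big). \tag{17}$$
For $j\ge1$, (16) gives $A_j'=-i\omega g_j'e^{-i\sqrt j\omega}/(2\sqrt j)$. Hence $|A_j'|\le|\omega||A_j|/2$. Since $A_j(0)=1$, Grönwall's inequality yields $|A_j|\le e^{\omega^2/4}$ for every $j$.

Put $\chi(\omega)=\hat\rho(\omega/\sigma)$ and define $K_j=(\chi g_j)^\vee$, which is real and even. Then $\mathbb EK_N=(\chi(\omega)\cos(\omega\sqrt\theta))^\vee$, which is (i).

For (ii), let $\varphi$ be any of $\chi$, $\chi'$, $\chi''$, $\omega\chi$. It is supported on $[-\sigma,\sigma]$, and $|\varphi|+|\varphi'|\le C\sigma$. Thus
$$\|\varphi A_j\|_{H^1}\le C\sigma^3e^{\sigma^2/4}\le Ce^{\sigma^2}.$$
Conjugation and multiplication by $e^{i\sqrt j\omega}$ preserve the $L^1$ norm of the inverse transform. So (4) and (17) give
$$\|(\varphi g_j)^\vee\|_{L^1}\le Ce^{\sigma^2},\qquad\|(\varphi g_j')^\vee\|_{L^1}\le C\sqrt j\,e^{\sigma^2}.$$
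Taking $\varphi=\chi$ bounds $\int|K_j|$, and then $\int K_j=\chi(0)g_j(0)=1$. By (16), the transform of $(j-t^2)K_j$ is
$$(\chi g_j)''+j\chi g_j=\chi''g_j+\big(2\chi'+\tfrac\omega2\chi\big)g_j' ,$$
which gives the second bound in (ii).

Finally, (16), its derivative and (17) show that $|g_j^{(l)}|\le C\sigma^2(j+1)^{3/2}e^{\sigma^2/4}$ on $[-\sigma,\sigma]$ for $l\le3$. Plancherel's identity, applied to $\chi g_j$ and its first three derivatives, gives (iii). ∎

### B.4 Proof of Theorem 4

Let $C_2\ge e^6$ be a large universal constant. If $1/C_2\le M/\Lambda\le C_2$, then $G$ is bounded and Proposition 2 suffices. If $M<\Lambda$ and $\varepsilon<k^{-1/(10M)}$, then $G\le10\log(1/\varepsilon)+2$, and Proposition 2 gives the last assertion of the theorem.

Two cases remain. In both, the choices in Section 3.2 satisfy $\sigma\ge1$ and $\sigma^2\ge cG$. With probability at least $0.99$, all batches together use at most $Cn$ examples. It therefore suffices to show that the error is at most $C\delta$ with probability at least $0.9$.

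Both cases use the same bias bound. For $\theta\in\mathbb R_+^M$, let $\tilde\theta_y=(\sqrt{\theta_y}+Z_y/\sigma)^2$ with independent $Z_y\sim\rho$, and put
$$e(\theta)=\frac{\sqrt{M|\theta|}}\sigma+\frac M{\sigma^2}.$$
Cauchy–Schwarz and $\sum_x|\theta^a_x|=n$ give
$$\mathbb E|\tilde\theta-\theta|\le Ce(\theta),\qquad\frac1n\sum_xe(\theta^a_x)\le\delta+\delta^2. \tag{18}$$

**Case 1: $M\ge C_2\Lambda$.** Put $c_{xx'}=|b_x\theta^S_x-b'_{x'}\theta^T_{x'}|$. Since $b_x\theta_x^S=(w^S_x/\hat w^S_x)f^S_x$, inequality (3) gives
$$\mathcal W\Big(\sum_x\hat w^S_x\delta_{b_x\theta^S_x},\ \mathbb P_{f^S}\Big)\le2|\hat w^S-w^S|.$$
The right side has expectation at most $2\sqrt{k/n}\le2\delta$, and the same holds for the target. So with probability at least $0.99$, the optimal cost from $\hat w^S$ to $\hat w^T$ under $(c_{xx'})$ is within $C\delta$ of $LS$.

Condition on the empirical weights and fix $x,x'$. Abbreviate the two scale factors by $b,b'$, the two mean vectors by $\theta,\theta'$, and the counts by $N_y,N'_y$. By Proposition 6(i), $\mathbb E\hat c_{xx'}=\mathbb E|b\tilde\theta-b'\tilde\theta'|$. By (18), the bias is at most $C(be(\theta)+b'e(\theta'))$.

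Write the $y$th summand of (1) as $X_y+Y_y$, where $X_y=|bN_y-b'N'_y|$. By Proposition 6(ii),
$$|Y_y|\le B^2\Big(b\sqrt{N_y+1}+b'\sqrt{N'_y+1}\Big).$$
The Poisson moment generating function gives $\|\sqrt{N_y+1}\|_{\psi_2}\le2\sqrt{\theta_y+1}$. By (6), outside an event of probability $0.01/k^2$,
$$\Big|\sum_y(Y_y-\mathbb EY_y)\Big|\le CB^2\sqrt\Lambda\Big(b\sqrt{|\theta|+M}+b'\sqrt{|\theta'|+M}\Big). \tag{19}$$

To treat $X_y$, let $W=bN_y-b'N'_y$ and let $W^*$ be an independent copy. For $|s|\le1/(b+b')$, Jensen's inequality and symmetry give
$$\begin{aligned}\mathbb Ee^{s(X_y-\mathbb EX_y)}&\le\mathbb E\cosh\big(s(|W|-|W^*|)\big)\le\mathbb E\cosh\big(s(W-W^*)\big)\\&=\exp\big(2\theta_y(\cosh sb-1)+2\theta'_y(\cosh sb'-1)\big)\le\exp\big(2s^2(b^2\theta_y+b'^2\theta'_y)\big).\end{aligned}$$
By Chernoff's bound, outside an event of probability $0.01/k^2$,
$$\Big|\sum_y(X_y-\mathbb EX_y)\Big|\le C\Big(\sqrt{\Lambda(b^2|\theta|+b'^2|\theta'|)}+\Lambda(b+b')\Big).$$
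Since $\Lambda\le M$, this is at most a constant times the right side of (19).

Put $E(\theta)=e(\theta)+B^2\sqrt{\Lambda(|\theta|+M)}$. By a union bound, with probability at least $0.98$ all pairs satisfy
$$|\hat c_{xx'}-c_{xx'}|\le C\big(b_xE(\theta^S_x)+b'_{x'}E(\theta^T_{x'})\big).$$
Because $\hat w^S_xb_x=\hat w^T_{x'}b'_{x'}=1/n$, the cost of every coupling changes by at most $Cn^{-1}\sum_{a,x}E(\theta^a_x)$. Finally,
$$\frac1n\sum_xE(\theta^a_x)\le\delta+\delta^2+B^2\sqrt{\frac\Lambda M}\,(\delta\sigma+\delta^2\sigma^2)\le C\delta,$$
since $B^2\sigma^2\le Ce^{3\sigma^2}=C\sqrt{M/\Lambda}$.

**Case 2: $\Lambda\ge C_2M$ and $\varepsilon\ge k^{-1/(10M)}$.** We have $\int u\,d\mathbb P_f=n^{-1}\sum_x\bar u(\theta_x)$. By duality and Markov's inequality, it suffices to prove for each domain that
$$\mathbb E\sup_{u\in\mathcal U}\Big|\hat I(u)-\frac1n\sum_x\bar u(\theta_x)\Big|\le C\delta. \tag{20}$$

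A cell is heavy with probability at most $\min\{1,\delta^2|\theta_x|/M\}\le\delta\sqrt{|\theta_x|/M}$. Also $\mathbb E|N_x-\theta_x|\le\sqrt{M|\theta_x|}$. By independence of the batches and Lemma 7, the heavy cells contribute at most $3\delta$ to (20).

Given the set of light cells, their total bias is at most $C\delta$ uniformly in $u$. This follows from Proposition 6(i), Lemma 7 and (18).

To bound their fluctuation, put
$$\Omega(t)=\prod_y(1+t_y^2),\qquad\Sigma(t)=\sum_{x\text{ light}}\Big(\prod_yK_{N_{xy}}(t_y)-\mathbb E\prod_yK_{N_{xy}}(t_y)\Big).$$
We have $|\bar u(t_1^2,\dots,t_M^2)|\le\Omega(t)$ and $\int\Omega^{-1}=\pi^M$. So, simultaneously for all $u$, the fluctuation is at most
$$\frac1n\int\Omega|\Sigma|\le\frac{\pi^{M/2}}n\Big(\int\Omega^3\Sigma^2\Big)^{1/2}.$$
By independence, Proposition 6(iii), and $\mathbb E(N_{xy}+1)^3\le3(\theta_{xy}+1)^3$,
$$\mathbb E\int\Omega^3\Sigma^2\le(3B^2)^M\sum_x\Pr(x\text{ light})\prod_y(1+\theta_{xy})^3 .$$

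Chernoff's bound with parameter $\delta^2$ gives $\Pr(x\text{ light})\le\exp(M-\delta^2|\theta_x|/2)$. Also $1+\theta_{xy}\le6\delta^{-2}\exp(\delta^2\theta_{xy}/6)$. Each term of the last sum is therefore at most $e^M(6/\delta^2)^{3M}$. Substituting $n=kM/(\delta^2\sigma^2)$, the expected fluctuation is at most
$$\frac{\delta^2\sigma^2}{\sqrt k}\big(Ce^{\sigma^2}\delta^{-3}\big)^M\le\delta^2k^{-1/2}\,C_3^M\,e^{2\sigma^2M}\,\varepsilon^{-3M},$$
where $C_3$ depends only on the constant $\delta/\varepsilon$.

Here $e^{2\sigma^2M}=k^{1/10}$ and $\varepsilon^{-3M}\le k^{3/10}$. We choose $C_2$ last, large enough that $C_3^M\le k^{1/10}$. The expected fluctuation is then at most $\delta^2$, which proves (20). ∎

## C Proofs of the remaining results

### C.1 Proof of Proposition 2

We have $\int u\,d\mathbb P_f=\sum_x\bar u(P_x)$. By duality and Lemma 7, replacing $P$ by the empirical matrix $\hat P$ moves $\mathbb P_f$ by at most $3|\hat P-P|$ in $\mathcal W$. Moreover,
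$$\mathbb E|\hat P-P|\le\sum_{x,y}\sqrt{P_{xy}/n}\le\sqrt{kM/n}.$$
Adding the errors of the two domains gives the first claim, and Markov's inequality gives the second. ∎

### C.2 Proof of Theorem 5

Let $\varepsilon_n$ be the claimed rate, and let $\varepsilon=t\varepsilon_n$ for a constant $t>0$. We divide $[0,1]^q$ into $k=h^q$ equal cubes, with $h\asymp\varepsilon^{-1/\alpha}$. For large $n$, we have $\Lambda\asymp\log n$ and $\Lambda\le\log n\le M$. Thus $G\asymp\log(e+M/\log n)$, and
$$\frac{kM}{\varepsilon^2G}\asymp t^{-2-q/\alpha}\,n, \tag{21}$$
with constants depending only on $\alpha$ and $q$.

**Upper bound.** Take $h=\lceil\varepsilon^{-1/\alpha}\rceil$. Replacing each labeling function by its conditional mean on each cube changes $LS$ by at most $2\varepsilon$. It does not change the joint law of cell and label. For large $t$, (21) and Theorem 4 give an estimator of accuracy $3\varepsilon$.

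**Lower bound.** For large $n$, we have $\varepsilon\le\varepsilon_0/G$ and $kd>C_1$. We may therefore use the priors of Appendix B.2 with intensities (b). Put $f_0=p(0)$. Under either prior,
$$|f^S_x-f_0|=\frac{2\eta}d\sum_{j=1}^dX_j,\qquad X_j=D|\sin(U^x_j/D)|\le\min\{|U^x_j|,D\}.$$
Since $\mathbb Ee^{X_j/D}\le1+2\mathbb E|U_1|/D$, Chernoff's bound gives
$$\Pr\Big(\sum_jX_j\ge(2\mathbb E|U_1|+60C_0)d\Big)\le e^{-60C_0d/D}\le e^{-5\Lambda}\le\frac{0.01}k .$$
Here we used $d\ge M/4$ and $G\le3M/\Lambda$. So there is a universal $C_4$ such that, with probability at least $0.99$, all source and target label vectors lie within $C_4\varepsilon$ of $f_0$.

Fix a Lipschitz function $\phi:[0,1]^q\to[0,1]$ that vanishes on the boundary and satisfies $\int(1-\phi)\le1/(2C_4)$. Let $\phi_x$ be its rescaled copy on cube $x$. On that cube, define
$$\tilde f^a(\mathbf x)=f_0+\phi_x(\mathbf x)\,(f^a_x-f_0).$$
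On the event above, this smoothing changes $LS$ by at most $\varepsilon$. The Hölder constants are at most $2C_4\varepsilon(h\operatorname{Lip}\phi)^\alpha$. They are at most one if $h=\lfloor c'\varepsilon^{-1/\alpha}\rfloor$ for a small $c'=c'(\alpha,q)$.

An example from the smooth domain can be simulated from a $k$-cell example $(x,y)$. Draw $\mathbf x$ uniformly in cube $x$, keep $y$ with probability $\phi_x(\mathbf x)$, and otherwise redraw it from $f_0$.

An $\varepsilon$-accurate estimator for the Hölder class would thus be $2\varepsilon$-accurate for the $k$-cell problem, with probability at least $2/3-0.01>0.65$ under both priors. For small $t$, (21) gives $n\le n_1$, which contradicts (15). ∎
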